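\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title[Relative intrinsic dimensionality and the cost of learning]{Relative intrinsic dimensionality\\determines the cost of few shot learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A learner with a few labelled examples may compare a new point with each example in turn, or may look for patterns involving all of them at once. We determine when the second approach can do better. We consider any two classes in $\Real^d$ formed by adding Gaussian noise to Lipschitz images of Gaussian vectors, and find how many examples the best rotation invariant algorithm needs, whenever this number is below a small multiple of $d$. The answer is an explicit function of the class means and covariances. It is sharp up to constants when it is at most $d^{1-\gamma}$ for a fixed $\gamma>0$, and up to $\log d$ otherwise. For whitened classes the number of examples has exact order $\Gamma^{-2}$, where $\Gamma$ is the gap between the pairwise separation probabilities defining intrinsic and relative intrinsic dimension, and a vote of one shot Fisher discriminants attains it. Without whitening the same law holds up to $d^{2/3}$ examples, and this exponent is optimal.

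\noindent\textbf{Keywords}: intrinsic dimensionality, few shot learning, sample complexity, universality.
\end{abstract}

\maketitle

\section{Introduction}

Stochastic separation theorems explain how a simple linear classifier can learn from very few high dimensional examples~\cite{GT,GGMST,TGAZ}. Sutton, Zhou, Gorban and Tyukin~\cite{SZGT} proposed that the deciding quantity is the \emph{relative intrinsic dimension} of the two classes, which measures how often a single pair of points can be separated, and argued that it is both necessary and sufficient for learning. Their theorem concerns one fixed classifier, however, and its upper and lower bounds move apart as examples are added. It leaves open whether a different algorithm could learn where pairs of points reveal nothing.

A thought experiment shows what is at stake. Let one class be uniform in $[-1,1]^d$, with $d$ even, and let the other be the same cube turned through $45^\circ$ in each of $d/2$ coordinate planes. Add standard Gaussian noise to both. For large $d$, an observer who knows the axes can classify almost perfectly. Pairs of points, on the other hand, are separated with nearly the same probability whichever classes they come from. A learner with $k$ examples of each class sees of order $k^2$ distances and may combine them in any way. Could $\sqrt d$, or $d^{0.99}$, examples be enough? We show that they cannot, and answer the same question for every pair of classes in a large family.

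Throughout, $X$ and $Y$ are distributions on $\Real^d$. The centre $c$ is the midpoint of their means and is known to the learner.

\begin{definition}[Dimension gap]
Following~\cite{SZGT}, let
$$
p_\theta(Y,X)=P(x\sim X,\ y\sim Y:\ip{x-y}{y-c}\ge\theta),\qquad p_\theta(Y)=p_\theta(Y,Y).
$$
The \emph{dimension gap} of $X$ and $Y$ is
$$
\Gamma=\sup_{\theta\in\Real}\max\big\{|p_\theta(Y)-p_\theta(Y,X)|,\ |p_\theta(X)-p_\theta(X,Y)|\big\}.
$$
\end{definition}

The intrinsic and relative intrinsic dimensions of~\cite{SZGT} are defined by $p_0(Y)=2^{-n(Y)-1}$ and $p_0(Y,X)=2^{-n(Y,X)-1}$. Thus $\Gamma$ compares these two dimensions on the probability scale, at the most informative threshold.

\begin{definition}[Best advantage]
A \emph{$k$ shot learner} is a measurable function $\psi(z;x_1,\dots,x_k,y_1,\dots,y_k)\in[0,1]$, the probability of assigning $z$ to $Y$, which is unchanged when all its arguments undergo the same orthogonal transformation about $c$. For independent $x,x_i\sim X$ and $y,y_i\sim Y$, its \emph{advantage} is $\E\psi(y;\cdot)-\E\psi(x;\cdot)$. We write $A_k$ for the supremum of the advantage over all $k$ shot learners.
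\end{definition}

The best balanced accuracy is therefore $(1+A_k)/2$. The learner may be designed with full knowledge of $X$ and $Y$, and there is no limit on its computation. Invariance says only that their orientation must be learned from the examples. Indeed, averaging over the orthogonal group shows that \emph{any} algorithm has advantage at most $A_k$ on some rotated copy of the problem. The baseline $A_0$, available with no examples, is the total variation distance between the laws of $|x-c|$ and $|y-c|$.

\begin{definition}[Regular distribution]\label{def:regular}
Let $L\ge1$. A distribution on $\Real^d$ is \emph{$L$-regular} if it is the law of $\Phi(\xi)+g$, where $\xi$ is a standard Gaussian vector of any dimension, finite or infinite, $g\sim N(0,I_d)$ is independent of $\xi$, and the Sobolev derivative of $\Phi$ satisfies $\E\|\nabla\Phi(\xi)\|_{\op}^8\le L^8$.
\end{definition}

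The unit noise level merely fixes the scale. Every $L$-Lipschitz map $\Phi$ is allowed. With $L$ independent of $d$, this covers the cube $[-1,1]^d$, the ball of radius $\sqrt d$~\cite{Ledoux}, strongly log-concave distributions~\cite{Caffarelli}, and the outputs of Lipschitz generative networks~\cite{Seddik}. By a theorem of Mikulincer and Shenfeld~\cite[Theorem~1.4]{MS}, $\Phi(\xi)$ may also have any compactly supported log-concave law with covariance at most $I$, with $L=O(\log^6d)$. Our constants are polynomial in $L$, so they are polylogarithmic in $d$ for such data.

The main result, Theorem~\ref{thm:main}, gives an explicit number $K$ computed from the class means and covariances. With much fewer than $K$ examples, no learner improves appreciably on $A_0$. If $K$ is small compared with $d$, then about $K$ examples give nearly perfect accuracy. Theorem~\ref{thm:law} turns this into the law anticipated in~\cite{SZGT}, now valid for all learners:

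\medskip
{\it Unless distance from the centre already separates them, two regular classes take of order $\Gamma^{-2}$ examples to learn. This holds up to order $d$ examples for whitened classes, and up to order $d^{2/3}$, but no further, in general.}
\medskip

There is a substantial literature showing that particular methods see only two moments of their data. Closest to our setting, Seddik et al.~\cite{Seddik} proved that the resolvent of the Gram matrix of Lipschitz generative data behaves to first order as for a Gaussian mixture. Related results cover kernel matrices~\cite{ElKaroui} and generalised linear models~\cite{Dandi}. Differences of means and traces of covariances also govern kernel spectral clustering~\cite{CBG} and prototype classifiers~\cite{Sorscher}. These results do not constrain other algorithms. Bounds which do apply to all rotation invariant algorithms~\cite{Ng,Warmuth}, or to all tests~\cite{Szekely}, concern specific hard models such as a sparse target or a single hidden direction. To our knowledge, Theorem~\ref{thm:main} is the first to treat every learner and every pair of classes in a nonparametric family, for sample sizes up to a constant multiple of the dimension.

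Our approach may recall central limit theorems for inner products~\cite{JLV} and for Wishart matrices~\cite{BG}. Even for Gaussian data, though, the entries of the Gram matrix are jointly close to independent normals only when $k\ll d^{1/3}$, so we do not approximate its law. We instead use the directions orthogonal to the sample to bound derivatives of an arbitrary learner with respect to the Gram entries (Lemma~\ref{lem:gram}), and then integrate by parts repeatedly along paths through the training set. Repeated integration by parts is familiar in random matrix theory~\cite{KKP}. The Stein kernel we use is that of~\cite{Chatterjee,NP}, and the statistics giving the general upper bound adapt the cycle estimators of Kong and Valiant~\cite{KV}.

\section{Separability of regular data}

We first express the dimension gap through moments. Take $c=0$, so that the class means are $\mu_Y=\mu$ and $\mu_X=-\mu$. Let $\Sigma_X,\Sigma_Y$ be the covariances, put $M=\Sigma_Y-\Sigma_X$, and define
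$$
T_0=|\tr M|,\qquad T_p=\max_{\Sigma_1,\dots,\Sigma_p\in\{\Sigma_X,\Sigma_Y\}}|\tr(M\Sigma_1\cdots\Sigma_p)|\quad(p\ge1).
$$
We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_q$ for the $L^q$ norm of a random scalar or vector. The letter $C$ denotes a constant which may change from line to line. It depends only on $L$ and on an accuracy $\varepsilon\in(0,\frac12)$, and is bounded by a fixed polynomial in $L/\varepsilon$.

The following lemma applies to $\Phi(\xi)+ag$ for $0<a\le1$, viewed as a function of the Gaussian vector $(\xi,g)$. In particular, $I\preceq\Sigma_X,\Sigma_Y\preceq CI$.

\begin{lemma}[Concentration and integration by parts]\label{lem:stein}
Suppose that $w=\Phi(\xi)-\E\Phi(\xi)$ has a density and covariance $\Sigma$, and that $\E\|\nabla\Phi\|_{\op}^8\le(2L)^8$. For every fixed vector $u$, matrix $B$ and Lipschitz function $f$,
\begin{equation}\label{eq:conc}
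\begin{gathered}
\|\ip uw\|_8\le C|u|,\qquad \|Bw\|_8\le C\|B\|_F,\qquad \Var f(w)\le C\operatorname{Lip}(f)^2,\\
\|\ip w{Bw}-\tr(B\Sigma)\|_4\le C\|B\|_F.
\end{gathered}
\end{equation}
Moreover, there is a random matrix $\tau=\tau(\xi)$ such that
\begin{equation}\label{eq:stein}
\E[\ip uwF(w)]=\E\ip{\tau u}{\nabla F(w)}
\end{equation}
for all locally Lipschitz $F$ whose gradient grows at most linearly, and
\begin{equation}\label{eq:tau}
\E\tau=\Sigma,\qquad \E\|\tau\|_{\op}^4\le C,\qquad \Var\tr(B\tau)\le C\|B\|_F^2.
\end{equation}
\end{lemma}

\begin{proof}
The Gaussian inequality $\|h-\E h\|_q\le C\|\nabla h\|_q$, for $2\le q\le8$~\cite{Pisier}, gives the bounds on $\ip uw$ and $f(w)$. Summing over the rows of $B$ gives the bound on $Bw$. The last bound in~\eqref{eq:conc} follows from the same inequality, since the gradient of $\ip w{Bw}$ in $\xi$ has length at most $\|\nabla\Phi\|_{\op}|(B+B^T)w|$.

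Let $P_t$ be the Ornstein--Uhlenbeck semigroup, let $\delta$ be the adjoint of the gradient in Gaussian space, and put
$$
U=\int_0^\infty e^{-t}P_t(\nabla\Phi)\,dt,\qquad \tau=(\nabla\Phi)U^T.
$$
We use the standard facts~\cite[Chapter~2]{NP}
\begin{gather*}
\delta(U^Tu)=\ip uw,\qquad \delta(hV)=h\,\delta V-\ip{\nabla h}V,\\
\E(\delta V)^2\le\E|V|^2+\E\|\nabla V\|_F^2.
\end{gather*}
The first gives~\eqref{eq:stein}, and linear $F$ give $\E\tau=\Sigma$. Since $\E\|U\|_{\op}^8\le(2L)^8$, we also have $\E\|\tau\|_{\op}^4\le C$. The first two facts together give
$$
\tr(B\tau)=\ip w{Bw}-\delta V,\qquad V=U^TBw,
$$
so it remains to bound $\delta V$. Clearly $\|V\|_2\le C\|B\|_F$. If $U_a$ denotes the $a$th row of $U$, then
$$
\nabla V=U^TB\nabla\Phi+\sum_a(Bw)_a\nabla U_a.
$$
Mehler's formula and Bessel's inequality give $\|\nabla P_th\|_F^2\le(e^{2t}-1)^{-1}P_t|h|^2$ for vector valued $h$. Taking $h=(\nabla\Phi)^Tu$, we obtain, pointwise and for all $u$,
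$$
\Big\|\sum_au_a\nabla U_a\Big\|_F\le|u|\Lambda,\qquad
\Lambda=\int_0^\infty\frac{e^{-t}}{\sqrt{e^{2t}-1}}\big(P_t\|\nabla\Phi\|_{\op}^2\big)^{1/2}dt.
$$
As $\|\Lambda\|_4\le2L$, H\"older's inequality gives $\E\|\nabla V\|_F^2\le C\|B\|_F^2$, proving~\eqref{eq:tau}.
\end{proof}

For $v=\pm\mu+w$ and fixed $B$, it follows from~\eqref{eq:conc} that
\begin{equation}\label{eq:quad}
\|\ip v{Bv}-\tr(B\Sigma)\|_4\le C\|B\|_{\op}(\sqrt d+|\mu|^2).
\end{equation}

\begin{theorem}[Size of the dimension gap]\label{thm:gap}
Let $X$ and $Y$ be $L$-regular, and put $\Delta=|\mu|^2/\sqrt d+T_1/d$. Then
\begin{equation}\label{eq:gap}
\min\{1,\Delta\}\le C(\Gamma+d^{-1/2}),\qquad \Gamma\le C(\Delta+d^{-1/2}),
\end{equation}
and
\begin{equation}\label{eq:far}
1-\Gamma\le C(d+|\mu|^2)/|\mu|^4.
\end{equation}
\end{theorem}

\begin{proof}
Let $y\sim Y$ and $z\sim Z\in\{X,Y\}$ be independent. The score $\ip{z-y}y$ has mean $\pm|\mu|^2-\E|y|^2$ and variance at most $C(d+|\mu|^2)$. Chebyshev's inequality gives~\eqref{eq:far}. In proving~\eqref{eq:gap} we may therefore assume that $a=|\mu|^2/\sqrt d\le C$.

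Put $\sigma_Z^2=\tr(\Sigma_Z\Sigma_Y)/d\in[1,C]$, and let $\tau$ be the matrix associated with $z$ by Lemma~\ref{lem:stein}. Given $y$, the variable $W=\ip{z-\mu_Z}y/\sqrt d$ satisfies
$$
\E[WF(W)]=\E[d^{-1}\ip y{\tau y}F'(W)].
$$
By Stein's bound~\cite[Chapter~3]{NP}, its total variation distance from $N(0,\sigma_Z^2)$ is at most $2\E|d^{-1}\ip y{\tau y}-\sigma_Z^2|$. By~\eqref{eq:tau} and~\eqref{eq:quad}, the average of this over $y$ is at most $C/\sqrt d$. Once $W$ has been made Gaussian, replacing $\ip{\mu_Z}y$ by its mean costs a further $C|\mu|/\sqrt d$. Hence $(\ip{z-y}y+\E|y|^2)/\sqrt d$ is within $C(1+|\mu|)/\sqrt d$, in total variation, of
$$
V\pm a+\sigma_Z\zeta,\qquad V=(\E|y|^2-|y|^2)/\sqrt d,
$$
where $\zeta$ is an independent standard normal variable, $\E V=0$ and $\|V\|_4\le C$.

Let $H$ be the difference of the distribution functions of these two variables, and put $\Delta_Y=a+|\tr(M\Sigma_Y)|/d$. Comparing their first two moments gives
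$$
\Big|\int H(t)\,dt\Big|=2a,\qquad\Big|\int2tH(t)\,dt\Big|=|\sigma_Y^2-\sigma_X^2|=\frac{|\tr(M\Sigma_Y)|}d.
$$
Differentiating the normal distribution function in its mean and variance gives
$$
|H(t)|\le C\Delta_Y\E(1+|t-V|)^{-4}\le C\Delta_Y(1+|t|)^{-4}.
$$
Thus $\Delta_Y\le CR^2\sup|H|+C\Delta_Y/R^2$ for every $R\ge1$. A large constant $R$ shows that $\sup|H|$ and $\Delta_Y$ agree up to a factor $C$. The same argument applies with the classes exchanged, and $\Delta=\max\{\Delta_X,\Delta_Y\}$. This proves~\eqref{eq:gap}, since the error term satisfies $C|\mu|/\sqrt d\le a/2+C^2/\sqrt d$.
\end{proof}

\section{Few shot learning sees only two moments}

We now turn to arbitrary learners. With the convention $1/0=\infty$, define
\begin{equation}\label{eq:K}
K=\max\bigg\{1,\ \min\Big\{d,\ \frac d{|\mu|^4},\ \inf_{p\ge1}K_p\Big\}\bigg\},\qquad K_p=d\Big(\frac d{T_p^2}\Big)^{1/p}.
\end{equation}
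The term $d/|\mu|^4$ is the cost of using the means. The term $K_p$ is the cost of using groups made up of the test point and $p$ examples.

\begin{theorem}[Number of examples needed to learn]\label{thm:main}
For $L\ge1$ and $\varepsilon\in(0,\frac12)$ there is a constant $C$, polynomial in $L/\varepsilon$, such that the following hold for every $d$ and all $L$-regular $X,Y$ on $\Real^d$.
\begin{enumerate}
\item[(a)] If $k\le K/C$, then $A_k\le A_0+\varepsilon$.
\item[(b)] If $K\le d/C$ and $k\ge CK\dfrac{\log d}{\log(d/K)}$, then $A_k\ge1-\varepsilon$.
\end{enumerate}
\end{theorem}

The ratio of logarithms in (b) is at most $1/\gamma$ when $K\le d^{1-\gamma}$.

The proof rests on a bound for derivatives with respect to the Gram matrix $G=(\ip{v_i}{v_j})_{i,j=0}^N$. Let $E_{ij}$ be the matrix units, and let $D_{ij}$ denote differentiation in the direction $E_{ij}+E_{ji}$. On functions of $G$,
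\begin{equation}\label{eq:chain}
\nabla_{v_i}=\sum_{j=0}^Nv_jD_{ij}.
\end{equation}
A \emph{walk} of length $m$ is a sequence $\omega=(i_0,\dots,i_m)$ in $\{0,\dots,N\}$, and we write $D_\omega=D_{i_0i_1}\cdots D_{i_{m-1}i_m}$. The walk is \emph{thin} if no index occurs more than twice.

\begin{lemma}[Gram derivatives]\label{lem:gram}
Let $N\ge1$ and $N+1\le d/4$. Let $\psi(z_0,\dots,z_N)\in[-1,1]$ be a measurable function of the inner products $\ip{z_i}{z_j}$ with $(i,j)\ne(0,0)$. For $0<\eta\le1$ and independent $g_i\sim N(0,I_d)$, put
$$
\Psi=\E\psi(v_0+\eta g_0,\dots,v_N+\eta g_N).
$$
Then $\Psi$ is a smooth function of $G$ on the positive definite cone, and there
\begin{gather}
\sum_{\omega\text{ thin of length }m}(D_\omega\Psi)^2\le(C_\eta/d)^m\qquad(1\le m\le d/4),\label{eq:walks}\\
|D_{00}\Psi|\le C_\eta\frac{\sqrt N}d,\qquad|D_{00}^2\Psi|\le\frac{C_\eta}d\Big(\frac Nd\Big)^{1/4},\label{eq:loops}
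\end{gather}
where $C_\eta$ depends only on $\eta$ and is polynomial in $1/\eta$.
\end{lemma}

\begin{proof}
The function $\Psi$ is smooth and orthogonally invariant in the $v_i$. Taking these to be the columns of $G^{1/2}$, padded with zeros, shows that it is a smooth function of $G$.

Let $e_1,\dots,e_{d'}$, where $d'=d-N-1$, be an orthonormal basis of the orthogonal complement of the $v_i$. Replacing each $v_i$ by $v_i+\sum_ra_{ir}e_r$ replaces $G_{ij}$ by $G_{ij}+\sum_ra_{ir}a_{jr}$. So $D_{ij}$ acts as $\partial^2/\partial a_{ir}\partial a_{jr}$ wherever the $r$th column of $a$ vanishes. Write $g_{ir}=\ip{g_i}{e_r}$. For \emph{distinct} $r_1,\dots,r_m$, Gaussian integration by parts now gives
\begin{equation}\label{eq:hermite}
D_{i_1j_1}\cdots D_{i_mj_m}\Psi=\eta^{-2m}\,\E\Big[\psi\prod_{q=1}^m\big(g_{i_qr_q}g_{j_qr_q}-\mathbf 1_{i_q=j_q}\big)\Big].
\end{equation}
The product has second moment at most $2^m$. Products arising from different assignments $r_q\mapsto\{i_q,j_q\}$ are different Hermite polynomials, and so are orthogonal. A multiset $\alpha$ of $m$ unordered pairs arises from
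$$
d'(d'-1)\cdots(d'-m+1)/\alpha!\ \ge\ (d/2)^m/\alpha!
$$
assignments, where $\alpha!$ is the product of the factorials of its multiplicities. All of them give the same derivative $D^\alpha\Psi$. Bessel's inequality therefore yields
\begin{equation}\label{eq:bessel}
\sum_{|\alpha|=m}\frac{(D^\alpha\Psi)^2}{\alpha!}\le\Big(\frac4{\eta^4d}\Big)^m.
\end{equation}
Each index lies in at most four steps of a thin walk. Its multiset of steps therefore has $\alpha!\le4^m$, and is shared by at most $(m+1)4^m\le8^m$ thin walks. This proves~\eqref{eq:walks}.

Let $\Pi$ be the projection onto the span of the $e_r$. Summing~\eqref{eq:hermite} over $r$ gives
$$
d'D_{00}\Psi=\eta^{-2}\E[\psi\,(|\Pi g_0|^2-d')].
$$
Given $g_1,\dots,g_N$, the function $\psi$ depends on $g_0$ only through $Qg_0$, where $Q$ projects onto the span of the $v_j+\eta g_j$ with $j\ge1$. The conditional mean of $|\Pi g_0|^2-d'$ given $Qg_0$ is $|\Pi Qg_0|^2-\tr(Q\Pi Q)$, whose second moment is at most $2N$. This proves the first bound in~\eqref{eq:loops}.

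For the second, consider $f(t)=D_{00}\Psi(G+2tE_{00})$ for $t\ge0$. We have just bounded $f$, and~\eqref{eq:bessel} gives $|f''|\le C_\eta d^{-3/2}$. Landau's inequality $|f'|^2\le4\sup|f|\sup|f''|$ completes the proof.
\end{proof}

We also need a fact about a noncentral chi-squared variable with at least $d/2$ degrees of freedom, where $d\ge8$. It has an independent central chi-squared summand with one degree of freedom fewer, whose density is unimodal and at most $C/\sqrt d$. Consequently,
\begin{equation}\label{eq:chi}
\text{\parbox{0.8\linewidth}{its density is at most $C/\sqrt d$, and a shift by $h$ changes its law by at most $C|h|/\sqrt d$ in total variation, with $C$ absolute.}}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We may assume that $k\ge1$. Then $K>1$, the dimension is large, and $N=2k$ satisfies $N+1\le d/4$. Put
$$
\beta=\sqrt{d/K}\in[1,\sqrt d],\qquad\lambda=\sqrt{N/K}=\beta\sqrt{N/d}.
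$$
We may also assume that
\begin{equation}\label{eq:small}
|\mu|^2\le\beta,\qquad T_p\le C\sqrt d\,\beta^p\quad(p\ge0).
\end{equation}
Apart from the case $p=0$, these follow from~\eqref{eq:K}. For that case, note that $|x|^2$ and $|y|^2$ have variances at most $Cd$ and means differing by $T_0$. If $T_0/\sqrt d$ exceeds a large constant, then $A_0\ge1-\varepsilon$ and there is nothing to prove.

\emph{Step 1: smoothing the learner.} Let $z_0\sim Z\in\{X,Y\}$ be the test point and $z_1,\dots,z_N$ the examples. A learner is a function of their Gram matrix. We write it as $\psi(|z_0|^2/\sqrt d;z_0,\dots,z_N)$, where the arguments after the semicolon enter only through the Gram entries other than $|z_0|^2$. We set $\psi=0$ on infeasible arguments.

For $0<\eta\le\frac12$, split off part of the noise by writing $z_0=v+\eta g_0$ and $z_j=v_j+\eta g_j$, with all summands independent. Let $\zeta$ be a further standard normal variable, and define
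$$
\Psi(s;v_0,\dots,v_N)=\E_{\zeta,g}\,\psi(s+\sqrt\eta\,\zeta;v_0+\eta g_0,\dots,v_N+\eta g_N),\qquad s_Z=\frac{|v|^2+\eta^2d}{\sqrt d}.
$$
We claim that
\begin{equation}\label{eq:smooth}
|\E\psi-\E\Psi(s_Z;v,v_1,\dots,v_N)|\le C_0\sqrt\eta,
\end{equation}
where $C_0$ denotes a constant depending only on $L$.

Condition on the examples, on the noiseless part of $z_0$, and on the projection of $z_0$ onto the span of the examples. Then $|z_0|^2$ is a constant plus a noncentral chi-squared variable with $d-N$ degrees of freedom. By~\eqref{eq:chi}, adding $\sqrt\eta\,\zeta$ to the first argument changes $\E\psi$ by at most $C_0\sqrt\eta$. After averaging over $\zeta$, the learner is $\eta^{-1/2}$-Lipschitz in that argument. Finally,
\begin{equation}\label{eq:norm}
\E\big||z_0|^2/\sqrt d-s_Z\big|\le C_0\eta,
\end{equation}
and~\eqref{eq:smooth} follows.

Now let $v'$ be independent of everything else, with the law that $v$ has when $Z=X$. We will show that, for both choices of $Z$ and for $\lambda\le1/C$,
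\begin{equation}\label{eq:swap}
|\E\Psi(s_Z;v,v_1,\dots,v_N)-\E\Psi(s_Z;v',v_1,\dots,v_N)|\le C\sqrt\lambda,
\end{equation}
where $C$ may also depend polynomially on $1/\eta$.

This will finish the proof. The second expectation in~\eqref{eq:swap} equals $\E h(s_Z)$ for an $\eta^{-1/2}$-Lipschitz function $h:\Real\to[0,1]$ which does not depend on $Z$. By~\eqref{eq:norm}, $\E h(s_Y)-\E h(s_X)\le A_0+C_0\sqrt\eta$. The advantage of $\psi$ is therefore at most $A_0+C_0\sqrt\eta+C\sqrt\lambda$, and we choose first $\eta$ and then $\lambda$ small.

\emph{Step 2: interpolating the test point.} Write $v=\mu_Z+w$, $v'=\mu_X+w'$ and $v_j=\mu_j+w_j$, with $w,w',w_j$ centred. Let $\tau,\tau',\tau_j$ be the corresponding independent matrices from Lemma~\ref{lem:stein}, and put $B=\tau-\tau'$. Then
$$
\E B\in\{0,M\},\qquad S_j:=\E\tau_j\in\{\Sigma_X-\eta^2I,\ \Sigma_Y-\eta^2I\}.
$$
For $0\le t\le1$, let
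$$
v_0=t\mu_Z+(1-t)\mu_X+\sqrt t\,w+\sqrt{1-t}\,w',\qquad\varphi(t)=\E\Psi(s_Z;v_0,\dots,v_N).
$$
We must bound $\varphi(1)-\varphi(0)$. Differentiating and applying~\eqref{eq:stein} to $w$ and $w'$ gives
\begin{equation}\label{eq:derivative}
\varphi'(t)=\E\ip{\mu_Z-\mu_X}{\nabla_{v_0}\Psi}+\frac{\E\ip{\tau^Tv}{\nabla_{v_0}\partial_s\Psi}}{\sqrt{td}}+\frac12\E\tr(B\nabla_{v_0}^2\Psi).
\end{equation}

The vectors $v_0,\dots,v_N$ are almost surely linearly independent, and Lemma~\ref{lem:gram} applies to $\Psi$ and to $\sqrt\eta\,\partial_s\Psi$ for each $s$. Let $F$ be $\Psi$ or $\partial_s\Psi$. For any random coefficients $a_\omega$ indexed by thin walks of length $m\le d/4$, the Cauchy--Schwarz inequality and~\eqref{eq:walks} give
\begin{equation}\label{eq:cs}
\Big|\sum_\omega\E[a_\omega D_\omega F]\Big|\le(C/d)^{m/2}\Big(\sum_\omega\|a_\omega\|_2^2\Big)^{1/2}.
\end{equation}
By~\eqref{eq:conc} and~\eqref{eq:small}, we have $\|v\|_8,\|v_j\|_8\le C\sqrt d$, and for $j\ge1$,
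\begin{equation}\label{eq:fresh}
\|\ip b{v_j}\|_2\le C\sqrt\beta\,\|b\|_2\quad\text{whenever $b$ is independent of $v_j$.}
\end{equation}

If $b$ is independent of the examples, then~\eqref{eq:chain}, \eqref{eq:loops}, \eqref{eq:cs} and~\eqref{eq:fresh} give
$$
|\E\ip b{\nabla_{v_0}F}|\le C\|b\|_2\Big(\sqrt d\,\frac{\sqrt N}d+\sqrt{\frac{N\beta}d}\Big).
$$
Both $b=\mu_Z-\mu_X$ and $b=\tau^Tv/\sqrt d$ satisfy $\|b\|_2\le C\sqrt\beta$. The first two terms of~\eqref{eq:derivative} are therefore at most $C\lambda/\sqrt t$ in absolute value.

For the last term,~\eqref{eq:chain} gives
$$
\tr(B\nabla_{v_0}^2\Psi)=(\tr B)D_{00}\Psi+\sum_{l,j=0}^N\ip{Bv_l}{v_j}D_{(l,0,j)}\Psi.
$$
By~\eqref{eq:tau} and~\eqref{eq:small}, $\|\tr B\|_2\le C\sqrt d$. So, by~\eqref{eq:loops}, the first term contributes at most $C\sqrt{N/d}$ and the term $l=j=0$ at most $C(N/d)^{1/4}$. By~\eqref{eq:cs} and~\eqref{eq:fresh}, the terms with $l=0$ and $j\ge1$ contribute at most $C\sqrt{N\beta d}/d$. Each of these bounds is at most $C\sqrt\lambda$.

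\emph{Step 3: expanding along paths.} It remains to treat $l\ge1$. Let $\mathcal P_p$ be the set of walks $\omega=(l,0,j_2,\dots,j_p)$ with distinct indices. These have length $p$, and there are at most $N^p$ of them. Put
$$
B_\omega=\tau_{j_p}\cdots\tau_{j_2}B,\qquad
R_p=\sum_{\omega\in\mathcal P_p}\sum_{j=0}^N\E\big[\ip{B_\omega v_l}{v_j}D_{\omega j}\Psi\big],
$$
where $\omega j$ is the thin walk obtained by appending $j$ to $\omega$. The remaining terms sum to $R_1$. By independence, $\E\|B_\omega\|_{\op}^4\le C^p$.

Let $p+2\le d/4$. If $j\notin\omega$, then $B_\omega v_l$ is independent of $(w_j,\tau_j)$, and~\eqref{eq:stein} and~\eqref{eq:chain} give
$$
\E\big[\ip{B_\omega v_l}{w_j}D_{\omega j}\Psi\big]=\sum_{i=0}^N\E\big[\ip{\tau_jB_\omega v_l}{v_i}D_{\omega ji}\Psi\big].
$$
Here~\eqref{eq:stein} applies because, by~\eqref{eq:bessel}, $D_{\omega j}\Psi$ is Lipschitz in $G$ on the positive definite cone and so extends to its closure. Summing over $\omega$ and $j$, we find that
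\begin{equation}\label{eq:recursion}
\begin{split}
R_p-R_{p+1}={}&\sum_{\omega\in\mathcal P_p}\sum_{j\notin\omega}\E\big[\ip{B_\omega v_l}{\mu_j}D_{\omega j}\Psi\big]\\
&+\sum_{\omega\in\mathcal P_p}\sum_{j\in\omega}\E\big[\ip{B_\omega v_l}{v_j}D_{\omega j}\Psi\big].
\end{split}
\end{equation}

There are three kinds of coefficient. For the first two we apply~\eqref{eq:fresh} to $v_l$, obtaining
$$
\|\ip{B_\omega v_l}{\mu_j}\|_2\le C^p\beta,\qquad
\|\ip{B_\omega v_l}{v_j}\|_2\le C^p\sqrt{\beta d}\quad(j\ne l).
$$
The third kind, $j=l$, occurs when the path closes into a cycle. By~\eqref{eq:quad}, $\ip{B_\omega v_l}{v_l}$ is within $C^p\sqrt d$ of $\tr(S_lB_\omega)$ in $L^2$. We now replace $\tau,\tau',\tau_{j_2},\dots,\tau_{j_p}$ by their means, one at a time. By the variance bound in~\eqref{eq:tau}, applied conditionally on the other factors, each replacement costs at most $C^p\sqrt d$ in $L^2$. Expanding the terms $\eta^2I$ in what is left gives
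$$
|\tr(S_lS_{j_p}\cdots S_{j_2}\,\E B)|\le2^p\max_{q\le p}T_q.
$$
By~\eqref{eq:small}, every coefficient in the second sum of~\eqref{eq:recursion} thus has $L^2$ norm at most $C^p\sqrt d\,\beta^p$.

The two sums have at most $N^{p+1}$ and $(p+1)N^p$ terms. Hence~\eqref{eq:cs} yields
$$
|R_p-R_{p+1}|\le\frac{C^p}{d^{(p+1)/2}}\Big(N^{(p+1)/2}\beta+N^{p/2}\sqrt d\,\beta^p\Big)\le(C\lambda)^p.
$$
The crude bound $\|\ip{B_\omega v_l}{v_j}\|_2\le C^pd$ similarly gives $|R_p|\le d(C\lambda)^p$ for $p+1\le d/4$. Suppose that $C\lambda\le\frac12$, and sum the differences up to $R_{p_*}$, where $p_*=\lfloor d/4\rfloor-1$. Since $\lambda\ge d^{-1/2}$, we obtain
$$
|R_1|\le C\lambda+d\,2^{-p_*}\le C\lambda.
$$
Altogether $|\varphi'(t)|\le C\sqrt{\lambda/t}$, and integration proves~\eqref{eq:swap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Suppose first that $d/|\mu|^4\le K$. The statistic $\ip z{k^{-1}\sum_iy_i}$ has mean $\pm|\mu|^2$ and variance at most $C(|\mu|^2+d/k)$. Its sign gives the wrong class with probability at most $C(\sqrt{K/d}+K/k)$, which is enough.

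Otherwise $|\mu|^2\le\sqrt d$, and $K_p\le2K$ for some $p$. This means that
$$
T_p^2\ge d\,(d/2K)^p.
$$
Since $T_p\le C^pd$ and $K/d$ is small, it follows that $p\le2\log d/\log(d/K)$.

Let $\Sigma_1,\dots,\Sigma_p$ attain $T_p$. If $z',z''$ are two examples from the same class, then $u=(z'-z'')/\sqrt2$ is centred and $L$-regular, and has the covariance of that class. Let $\widehat\Sigma_i$ be the average of $uu^T$ over $q\le d$ pairs from the class with covariance $\Sigma_i$, using disjoint pairs throughout. This takes $2pq$ examples. By~\eqref{eq:conc},
\begin{equation}\label{eq:blocks}
\E\widehat\Sigma_i^2\preceq(Cd/q)I,\qquad\Var\tr(B\widehat\Sigma_i)\le C\|B\|_F^2.
\end{equation}
Put $W=\widehat\Sigma_1\cdots\widehat\Sigma_p$. The means of $\ip z{Wz}$ under the two classes differ by $T_p$.

Given $W$, the variance of this statistic is at most $C(\|W\|_F^2+|W\mu|^2+|W^T\mu|^2)$. By~\eqref{eq:blocks}, the mean of this bound is at most $d(Cd/q)^p$. The conditional mean of the statistic is $\tr(W\,\E zz^T)$, where $\|\E zz^T\|_F^2\le Cd$. Replacing the $\widehat\Sigma_i$ in it by their means one at a time gives $p$ orthogonal increments, each of variance at most $d(Cd/q)^p$, again by~\eqref{eq:blocks}. Hence
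$$
\Var\ip z{Wz}\le d(Cd/q)^p\le(2CK/q)^p\,T_p^2.
$$
We take $q$ to be a large constant times $K$, and threshold midway between the two means. Chebyshev's inequality gives advantage at least $1-\varepsilon$.
\end{proof}

In particular, $K=d$ whenever the first two moments agree.

\begin{corollary}[Shape cannot be learned from few examples]\label{cor:shape}
If two $L$-regular classes have the same mean and covariance, then $A_k\le A_0+\varepsilon$ for all $k\le d/C$.
\end{corollary}

The two cubes of the introduction have $A_0=0$, so every learner needs at least a constant multiple of $d$ examples to tell them apart.

\begin{remark}[The range is optimal]
Let $X=N(0,2I)$. Obtain $Y$ by replacing each of the first $r$ coordinates with an independent sum of a standard normal variable and a uniform variable on $[-\sqrt3,\sqrt3]$. The first two moments agree, and $A_0\to0$ as $d\to\infty$ with $r$ fixed. For $r$ large in terms of $\varepsilon$, thresholding $\sum_{i\le r}z_i^4$ has advantage $1-\varepsilon/2$. The sets $\{z:\sum_{i\le r}\ip{u_i}z^4\le t\}$ have VC dimension $O(rd)$~\cite{GJ}. Empirical risk minimisation over them, averaged over rotations, therefore gives $A_k\ge1-\varepsilon$ with $k=O_\varepsilon(d)$.
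\end{remark}

\section{Learning with relative intrinsic dimension}

We can now compare the best learner with one which only separates pairs of points. The following \emph{voting classifier} needs no knowledge of the classes beyond $c$.

Form disjoint pairs from half of the examples, and use them to estimate $p_\theta(X)$, $p_\theta(X,Y)$, $p_\theta(Y)$ and $p_\theta(Y,X)$ as functions of $\theta$. Select the class and threshold giving the largest estimated gap, say $Y$ and $\theta$. For a test point $z$, compute the fraction of the unused examples $y_i$ for which
$$
\ip{z-y_i}{y_i-c}\ge\theta.
$$
Each of these tests is the one shot classifier of~\cite{SZGT}. Assign $z$ to $Y$ if the fraction is closer to the estimate of $p_\theta(Y)$ than to that of $p_\theta(Y,X)$, and to $X$ otherwise.

We call the classes \emph{whitened} if $\Sigma_X+\Sigma_Y$ is a multiple of the identity.

\begin{theorem}[Relative intrinsic dimension and learning]\label{thm:law}
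For $L\ge1$ and $\varepsilon\in(0,\frac12)$ there is a constant $C$, polynomial in $L/\varepsilon$, such that the following hold for every $d$ and all $L$-regular $X,Y$ on $\Real^d$.
\begin{enumerate}
\item[(a)] If $k\le\min\{\Gamma^{-2},d^{2/3}\}/C$, then $A_k\le A_0+\varepsilon$.
\item[(b)] If the classes are whitened and $k\le\min\{\Gamma^{-2},d\}/C$, then $A_k\le A_0+\varepsilon$.
\item[(c)] If $\Gamma^{-2}\le d/C$ and $k\ge C\Gamma^{-2}$, then the voting classifier has advantage at least $1-\varepsilon$.
\end{enumerate}
For $L\ge2$, statement (a) is false if $d^{2/3}$ is replaced by any function of larger order, even for Gaussian classes.
\end{theorem}

\begin{proof}
For (a) and (b) it suffices, by Theorem~\ref{thm:main}, to show that the stated minimum is at most $CK$. If $\Delta\ge1$, then Theorem~\ref{thm:gap} bounds the minimum by $C$, and $K\ge1$. Otherwise it gives $\min\{\Gamma^{-2},d\}\le C\Delta^{-2}$. Both $d/|\mu|^4$ and $K_1$ are at least $\Delta^{-2}$, so only $p\ge2$ remains. We use
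$$
\|M\|_F^2=\tr(M\Sigma_Y)-\tr(M\Sigma_X)\le2T_1\le2d\Delta.
$$
The Cauchy--Schwarz inequality gives $T_p^2\le C^pd\|M\|_F^2\le C^pd^2\Delta$, and so
$$
CK_p\ge d(d\Delta)^{-1/p}\ge\min\big\{d,\sqrt{d/\Delta}\big\}.
$$
Since $\sqrt{d/\Delta}=(\Delta^{-2})^{1/4}(d^{2/3})^{3/4}$, this proves (a).

For whitened classes, the covariances are $\kappa I\pm M/2$ with $1\le\kappa\le C$. Then $2\kappa\tr M=\tr(M\Sigma_X)+\tr(M\Sigma_Y)$, so $T_0\le T_1$. Expanding in powers of $M$ gives $T_p\le C^p(T_0+\|M\|_F^2)\le C^pd\Delta$. Hence
$$
CK_p\ge d(d\Delta^2)^{-1/p}\ge\min\{d,\Delta^{-2}\},
$$
which proves (b).

For (c), let $\varepsilon'$ be a small absolute multiple of $\varepsilon$. By the Dvoretzky--Kiefer--Wolfowitz inequality~\cite{Massart}, with probability at least $1-\varepsilon'$ all four estimates are accurate to $\varepsilon'\Gamma$, uniformly in $\theta$. Condition on a first half of the sample for which this holds, and suppose that $Y$ and $\theta$ are selected. The true gap at $\theta$ is at least $(1-4\varepsilon')\Gamma$. A point $z\sim Z$ can be misclassified only if its vote fraction differs from $p_\theta(Y,Z)$ by at least $\Gamma/4$.

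Put $f(z)=P(y\sim Y:\ip{z-y}y\ge\theta)$. The vote fraction has mean $p_\theta(Y,Z)$ and variance at most $1/k+\Var f(z)$. By Chebyshev's inequality, it is enough to show that $\Var f(z)\le7\varepsilon'\Gamma^2$.

If $|\mu|^2/\sqrt d$ exceeds a large constant, then $\Gamma\ge1-\varepsilon'$ by~\eqref{eq:far}. The mean of $f(z)\in[0,1]$ is then within $5\varepsilon'$ of $0$ or $1$, and the bound follows.

Otherwise~\eqref{eq:gap} gives $|\mu|^2\le C(\Gamma\sqrt d+1)$. Fix $z$ and a unit vector $e$, write $y=\Phi(\xi)+g$, and condition on $\xi$ and $\ip ge$. The score $\ip{z-y}y=|z|^2/4-|y-z/2|^2$ is then a constant minus a noncentral chi-squared variable with $d-1$ degrees of freedom. Moving $z$ to $z+he$ shifts it by the known amount $h\ip ey$. By~\eqref{eq:chi}, $f$ is therefore Lipschitz with constant $C(1+|\mu|)/\sqrt d$, and~\eqref{eq:conc} gives
$$
\Var f(z)\le C\,\frac{1+|\mu|^2}d\le C\Big(\frac\Gamma{\sqrt d}+\frac1d\Big).
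$$
This is at most $\varepsilon'\Gamma^2$ when $\Gamma^2d$ exceeds a large constant, proving (c).

For the final statement, let $d$ be divisible by $4$. Let $\Sigma$ be diagonal with entries $2,3,4$ repeated $d/4$, $d/2$, $d/4$ times, and let $J$ be diagonal with entries $1,-1,1$ on the same blocks. Then $\tr J=\tr(J\Sigma)=0$ and $\tr(J\Sigma^2)=d/2$. Take
$$
X=N(0,\Sigma-aJ),\qquad Y=N(0,\Sigma+aJ),\qquad a=d^{-1/6}/\ell,
$$
where $1\le\ell\le d^{1/12}$ and $\ell$ tends to infinity as slowly as we wish. These classes are $2$-regular, with $T_1=2a^2d$ and $T_2\ge\tr(M\Sigma_X\Sigma_Y)=ad$. Theorem~\ref{thm:gap} and~\eqref{eq:K} give
$$
\Gamma^{-2}\ge\ell^4d^{2/3}/C,\qquad K\le\sqrt d/a=\ell d^{2/3}.
$$
The variables $|x|^2$ and $|y|^2$ have the same mean and variance. Each is a combination of three chi-squared variables with at least $d/4$ degrees of freedom, and so is asymptotically normal in total variation. Thus $A_0\to0$. Nevertheless, Theorem~\ref{thm:main}(b) gives $A_k\ge1-\varepsilon$ for $k=\lceil C\ell d^{2/3}\rceil=o(\Gamma^{-2})$.
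\end{proof}

Taking $\varepsilon=\frac14$ gives the law in its simplest form.

\begin{corollary}[Cost of learning]
Let $X$ and $Y$ be $L$-regular with $A_0\le\frac14$, and let $k_*$ be the least $k$ with $A_k\ge\frac34$. Suppose that $\Gamma^{-2}\le d/C$, and that either the classes are whitened or $\Gamma^{-2}\le d^{2/3}$. Then
$$
\Gamma^{-2}/C\le k_*\le C\Gamma^{-2}.
$$
\end{corollary}

\section{Conclusion}

For regular data, the gap between intrinsic and relative intrinsic dimension determines how many examples the best learner needs, and a vote of one shot Fisher discriminants is optimal up to a constant factor. Theorem~\ref{thm:law} also locates the limit of this principle. Beyond $d^{2/3}$ examples, triples of points can be more informative than pairs, unless the classes are whitened. Theorem~\ref{thm:main} accounts for groups of every size, and shows that higher moments cannot change the order of the sample size, beyond a possible logarithm, until it is proportional to the dimension.

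Some questions remain. We do not know whether the ratio of logarithms in Theorem~\ref{thm:main}(b) is needed when $K=d^{1-o(1)}$. The Gaussian noise in Definition~\ref{def:regular} is used essentially in Lemma~\ref{lem:gram}, and it would be interesting to remove it for log-concave classes. Finally, regular distributions have well conditioned covariances. For feature maps with rapidly decaying spectra, a version of~\eqref{eq:K} with an effective dimension in place of $d$ is still to be found.

\end{document}
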